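# ON THE NUMBER OF CONSTRAINTS NEEDED BY OUTER APPROXIMATIONS ALGORITHMS WITH LOCAL INNER MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider smooth nonconvex semi-infinite programs which are accessible through function and gradient values. The design and index sets are compact and convex, and diameters, constraint values and design gradients are bounded by one. The task is to find a finite relaxation and an ε-stationary point of it, at which every retained index is nearly stationary for the inner maximization. A solution with one constraint always exists.

We prove that, if the number of evaluations is to be independent of dimension for every smoothness constant and every inner tolerance, then the number of constraints which must be allowed is of exact order $\varepsilon^{-2}$. We also prove that, for each fixed limit on the number of constraints, there is a fixed accuracy at which the worst-case number of evaluations is at least exponential in the square root of the dimension. Both lower bounds hold for all randomized algorithms.

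## 1. Introduction

Outer approximations algorithms descend from the cutting plane methods of Cheney and Goldstein [1] and Kelley [2]. They attack the problem

$$P:\ \min\{f(x)\mid x\in X;\ \phi(x,\omega)\le 0,\ \omega\in\Omega\} \tag{1}$$

through relaxations $P_S$, in which $\Omega$ is replaced by a finite subset $S$. Topkis [3] and Eaves and Zangwill [4] showed that constraints can be dropped from $S$ without destroying convergence. Gonzaga and Polak [5] gave dropping schemes which need only approximate stationary points of the $P_S$, as measured by an optimality function.

One global operation survives in [5]: the error in evaluating $\max_\omega\phi(x_i,\omega)$ must tend to zero. When $\phi(x,\cdot)$ is not concave and $\omega$ has many components, only local ascent can be expected. The natural goal is then a point $x$ which is nearly stationary for some $P_S$, with each $\omega\in S$ nearly stationary for $\phi(x,\cdot)$. We ask how small $S$ can be kept if this goal is to be reached at a cost independent of dimension.

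The closest earlier work concerns min-max problems. Mangoubi and Vishnoi [6] and Keswani et al. [7] use local ascent and obtain efficient algorithms, but for a different notion of equilibrium, defined through the paths open to the maximizer. Our goal with $|S|=1$ corresponds to a first order equilibrium. Daskalakis, Skoulakis and Zampetakis [8] proved such points hard to find under coupled constraints. For product constraints, Bernasconi and Castiglioni [9] proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender [10] then proved that $\exp(n^{c})$ evaluations are needed, at an accuracy which decreases polynomially with the dimension $n$. These lower bounds do not cover relaxations with two or more constraints.

Under the normalization of Assumption 1 below, we prove three results.

- Relaxations with at most $18\varepsilon^{-2}$ constraints suffice for a bound independent of dimension (Theorem 1). The bound is exponential in the smoothness constant and the reciprocal tolerances.
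- If at most $10^{-8}\varepsilon^{-2}$ constraints are allowed, the worst-case cost of every algorithm grows at least as a power of the dimension (Theorem 2). This already happens for a smoothness constant of order $\varepsilon^{-2}$ and an inner tolerance of order $\varepsilon^{3}$.
- For each fixed $K$, there is an accuracy depending only on $K$ at which the restriction $|S|\le K$ forces $\exp(c_K\sqrt n)$ evaluations (Theorem 3).

The order $\varepsilon^{-2}$ is familiar from Maurey's approximate Carathéodory theorem [11], which is easily seen to be sharp for a prescribed set of gradients. That observation does not apply here. An algorithm may choose any $x$ and any stationary indices, including saddle points, and an exact solution with one index always exists. The obstruction is purely computational. Our main device is to let the minimizer choose a matrix, so that it can act against all the retained indices at once.

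## 2. An Algorithm with Local Inner Maximization

Norms of vectors are Euclidean, and norms of matrices are Frobenius norms. Derivatives are measured in the induced operator norms. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Assumption 1:** The sets $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^p$ are nonempty, compact and convex, with diameters at most 1. The functions $f,\phi$ are continuously differentiable. On $X\times\Omega$ we have $|\phi|\le1$, $\|\nabla f\|\le1$ and $\|\nabla_x\phi\|\le1$, and the gradients $\nabla f,\nabla\phi$ are $L$-Lipschitz, where $L\ge1$. □

We denote this class of problems by $\mathcal P(L)$. An *evaluation* returns $f$, $\phi$ and their gradients at a point of $X\times\Omega$. The sets $X,\Omega$ are known, and all other computation is free.

For a finite nonempty $S\subset\Omega$, let $\psi_S(x)=\max\{0;\ \phi(x,\omega),\ \omega\in S\}$, and define

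$$m_S(x,h)=\max\{\langle\nabla f(x),h\rangle;\ \phi(x,\omega)+\langle\nabla_x\phi(x,\omega),h\rangle,\ \omega\in S\},$$

$$\theta_S(x)=\min_{h\in X-x}m_S(x,h)-\psi_S(x),\qquad \gamma(x,\omega)=\max_{\omega'\in\Omega}\langle\nabla_\omega\phi(x,\omega),\omega'-\omega\rangle. \tag{2}$$

The function $\theta_S\le0$ is a phase I–phase II optimality function of the kind used in [5]. At a feasible point of $P_S$, it vanishes exactly when the F. John condition holds.

**Definition:** A pair $(x,S)$ is *$(\varepsilon,\eta)$-desirable* if $\theta_S(x)\ge-\varepsilon$ and $\gamma(x,\omega)\le\eta$ for all $\omega\in S$. □

Being a local condition, this does not certify feasibility for $P$.

**Proposition 1:** There is a $(0,0)$-desirable pair with $|S|=1$.

**Proof:** A variational inequality with a continuous field on a compact convex set has a solution [12]. Apply this on $X\times\Omega\times[0,1]$ to the field
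$$(x,\omega,\mu)\mapsto\big((1-\mu)\nabla f+\mu\nabla_x\phi,\ -\nabla_\omega\phi,\ -\phi\big).$$
At a solution, $\gamma(x,\omega)=0$ and $\mu\phi(x,\omega)=\psi_{\{\omega\}}(x)$. Averaging the two terms of $m_{\{\omega\}}$ with weights $1-\mu$ and $\mu$ gives $\theta_{\{\omega\}}(x)\ge0$. □

From now on, $\varepsilon,\eta\in(0,1]$.

**Assumption 2:** We have a routine $\mathcal A$ which, given $(x,\omega)$, returns $\omega'\in\Omega$ with $\phi(x,\omega')\ge\phi(x,\omega)$ and $\gamma(x,\omega')\le\eta/2$. □

The conditional gradient method with step $\eta/(2L)$ is such a routine. It gains at least $\eta^2/(8L)$ per step while $\gamma>\eta/2$, and hence uses $O(L/\eta^2)$ evaluations.

The algorithm below accepts each descent step provisionally. The step is withdrawn if later work finds a high constraint value at the new point.

**Algorithm Model 1.**

*Parameters:* $s=\min\{\varepsilon/(4L),\ \eta/(2L)\}$ and $\tau=s\varepsilon/16$.

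*Data:* $x_0\in X$, $\omega_0\in\Omega$. Call Search$(x_0,\omega_0,+\infty)$, where Search$(x,\omega,b)$ is the following recursive procedure.

*Step 0:* Replace $\omega$ by $\mathcal A(x,\omega)$. If $\phi(x,\omega)>b$, return $\omega$. Otherwise set $v=\max\{0,\phi(x,\omega)\}$ and $S=\{\omega\}$.

*Step 1:* If $\theta_S(x)\ge-\varepsilon$, stop the entire computation and output $(x,S)$.

*Step 2:* Compute the $h\in X-x$ of least norm satisfying $m_S(x,h)\le v-\varepsilon/2$.

*Step 3:* Set $\omega'=$ Search$(x+sh,\omega,v-\tau)$.

*Step 4:* If $\phi(x,\omega')>v+\tau$, drop $S$, set $\omega=\omega'$ and go to Step 0. Otherwise add $\omega'$ to $S$ and go to Step 1. □

**Theorem 1:** Under Assumptions 1 and 2, the algorithm stops with an $(\varepsilon,\eta)$-desirable pair. Every set $S$ which it forms has at most $18\varepsilon^{-2}$ elements. It calls $\mathcal A$ at most $\exp(C\tau^{-1}\log\tau^{-1})$ times. With the conditional gradient routine, the same bound holds for the number of evaluations.

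**Proof:** By Step 4, we always have $\psi_S(x)\le v+\tau$. If the test in Step 1 fails, then $\min_h m_S(x,h)<v+\tau-\varepsilon$, so Step 2 is well defined. Each $\omega\in S$ was produced by $\mathcal A$ at a point within distance $s$ of $x$. Hence $\gamma(x,\omega)\le\eta/2+Ls\le\eta$, and any output is desirable.

(i) We bound $|S|$ by the projection argument used for level methods [13]. Suppose $\omega'$ is added in Step 4. Put $a=\phi(x,\omega')-v\le\tau$ and $g=\nabla_x\phi(x,\omega')$. Since $\phi(x+sh,\omega')>v-\tau$, we have $a+s\langle g,h\rangle+Ls^2/2>-\tau$. Therefore
$$a+\langle g,h\rangle>-\frac{\tau}{s}-a\Big(\frac1s-1\Big)-\frac{Ls}{2}\ge-\frac{2\tau}{s}-\frac{Ls}2\ge-\frac\varepsilon4 .$$
If a next direction $h^+$ is computed, it satisfies $a+\langle g,h^+\rangle\le-\varepsilon/2$, so $\|h^+-h\|\ge\varepsilon/4$. It also lies in the convex set whose element of least norm is $h$. Thus $\|h^+\|^2\ge\|h\|^2+\varepsilon^2/16$.

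Since $\|h\|\le 1$, a call executes Step 2 at most $16\varepsilon^{-2}+1$ times between visits to Step 0. Hence $|S|\le16\varepsilon^{-2}+2$.

(ii) Each further visit to Step 0 either ends the call or raises $v\in[0,1]$ by more than $\tau$. A call therefore makes at most $(\tau^{-1}+1)(16\varepsilon^{-2}+1)\le\tau^{-2}$ recursive calls.

(iii) Consider a chain of nested calls, all waiting in Step 3. Their levels satisfy $v_{j+1}\le\max\{0,v_j-\tau\}$. So at most $\tau^{-1}+1$ levels are positive, and these come first. When $v=0$, Step 2 gives
$$f(x+sh)\le f(x)-s\varepsilon/2+Ls^2/2\le f(x)-\tau .$$
As $f$ varies by at most 1 on $X$, at most $\tau^{-1}+1$ levels are zero.

The tree of calls thus has depth $O(\tau^{-1})$ and branching at most $\tau^{-2}$. Each use of $\mathcal A$ follows the start or the end of a call, which gives the bound. The first call cannot return, so the computation ends in Step 1. Finally, $L/\eta^2\le\tau^{-2}$, which gives the last assertion. □

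The theorem bounds each relaxation; the waiting calls also store their own sets. If $\mathcal A$ happens to maximize globally to within $\tau$, the test in Step 4 never succeeds. No call which passes Step 0 then returns, and only $O(\varepsilon^{-2}\tau^{-1})$ uses of $\mathcal A$ are made.

## 3. A Matching Lower Bound on the Number of Constraints

We now consider arbitrary randomized algorithms. Such an algorithm *solves* a class of problems if, on each of them, it produces the required output with probability at least $1/2$.

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $K,N$ be positive integers, and let
$$\varepsilon\le10^{-4}K^{-1/2},\qquad\eta\le cK^{-3/2}.$$
Suppose the required output is an $(\varepsilon,\eta)$-desirable pair with $|S|\le K$. Then no algorithm making fewer than $N$ evaluations solves the problems in $\mathcal P(CK)$ with $n,p\le CK^4N^6$.

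**Corollary:** Let $K^*(\varepsilon)$ be the least $K$ such that, for every $L\ge1$ and $\eta\in(0,1]$, an $(\varepsilon,\eta)$-desirable pair with $|S|\le K$ can be found on $\mathcal P(L)$ with a number of evaluations independent of $n$ and $p$. Then
$$10^{-8}\varepsilon^{-2}<K^*(\varepsilon)\le18\varepsilon^{-2}.$$

The corollary follows at once from Theorems 1 and 2. To prove Theorem 2, we need three lemmas.

**Definition:** Let $\Phi$ be differentiable on $X\times\Omega$. A point $x\in X$ is an *$(\varepsilon,\eta)$-equilibrium of order $K$* if there are $y_1,\dots,y_K\in\Omega$ and weights $\mu_k\ge0$ with sum 1 such that
$$\sum_k\mu_k\langle\nabla_x\Phi(x,y_k),x'-x\rangle\ge-\varepsilon\quad\text{for all }x'\in X, \tag{3}$$
$$\langle\nabla_y\Phi(x,y_k),y'-y_k\rangle\le\eta\quad\text{for all }y'\in\Omega\text{ and all }k. \tag{4}$$
□

Rescaling the variables leaves these conditions unchanged. Rescaling $\Phi$ rescales both tolerances.

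**Lemma 1:** Suppose $X,\Omega$ are compact and convex, with $\operatorname{diam}X\le1/2$ and $\operatorname{diam}\Omega\le1$. Suppose also that $|\Phi|\le1/8$, $\|\nabla_x\Phi\|\le1$, and $\nabla\Phi$ is $L$-Lipschitz. Then the problem with
$$(x,t)\in X\times[-\tfrac14,\tfrac14],\qquad f=t/2,\qquad\phi=(\Phi(x,\omega)-t)/2$$
belongs to $\mathcal P(L)$. If $((x,t),S)$ is $(\varepsilon,\eta)$-desirable, with $|S|\le K$ and $\varepsilon\le1/32$, then $x$ is a $(20\varepsilon,2\eta)$-equilibrium of order $K$.

**Proof:** Only (3) needs proof. Put $\psi=2\psi_S(x,t)$. By the minimax theorem, there are nonnegative weights $\mu_0$ and $\mu_\omega$, $\omega\in S$, with sum 1, such that for all $(x',t')$
$$\mu_0(t'-t-\psi)+\sum_\omega\mu_\omega\big[\Phi(x,\omega)-t-\psi+\langle\nabla_x\Phi(x,\omega),x'-x\rangle-(t'-t)\big]\ge-2\varepsilon .$$
Let $\mu=1-\mu_0$. We have $\psi\ge0$ and $t+\psi\ge\Phi(x,\omega)\ge-1/8$ for $\omega\in S$. The choice $(x',t')=(x,-1/4)$ gives $-\mu_0/8+\mu/2\ge-2\varepsilon$, so $\mu\ge1/10$. Now take $t'=t$ and divide by $\mu$. □

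The next lemma is the usual argument for a chain which can only be discovered in order; compare [14].

**Lemma 2:** Let $w_1,\dots,w_N$ be independent, finitely valued random labels. Suppose a relation "the point $z$ matches $w_i$" is given, and that every fixed point matches some label with probability at most $\pi$.

Let an oracle be given for each sequence $w$ in a set $G$. Suppose that, whenever $z$ matches no $w_i$ with $i>k$, the answer at $z$ is determined by $z$ and $w_1,\dots,w_{k+r}$.

Then, for any algorithm making at most $Q$ queries, the probability that $w\in G$ and the output point matches some $w_i$ with $i>rQ$ is at most $(Q+1)\pi$.

**Proof:** Fix the algorithm's random choices. Let $z_1,\dots,z_Q$ be its queries and $z_{Q+1}$ its output. Call $z_j$ *premature* if it matches some $w_i$ with $i>r(j-1)$.

Consider those $w\in G$ for which $z_1,\dots,z_{j-1}$ are not premature. By induction on the queries, $z_j$ is then a function of $w_1,\dots,w_{r(j-1)}$. The remaining labels are independent of these. Hence the probability that $w\in G$ and $z_j$ is the first premature point is at most $\pi$. Sum over $j$. □

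Fix a smooth nondecreasing function $\sigma$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi(t)=\int_0^t(1-\sigma)$. Then $\chi(t)=t$ for $t\le1$, and $1\le\chi(t)\le\min\{t,2\}$ for $t\ge1$.

We next select, smoothly, a vector supported where a given vector is small. We do so by cutting a piece from the tail and shifting it. Cutting and shifting are classical tools for constructing Lipschitz retractions and maps without fixed points in infinite dimensions; see [15].

**Lemma 3:** Let $w_1,\dots,w_N$ be distinct elements of $\{1,\dots,d\}$, and let $\delta=1/(32\sqrt N)$. Say that $\alpha\in\mathbb R^d$ matches $w_i$ if $\alpha_{w_i}\ge\delta$. There are an absolute constant $C_0$ and a smooth map $P:\mathbb R^d\to\mathbb R^d$ such that, for all $\alpha\ge0$:

a) $P$ and its first two derivatives at $\alpha$ have norm at most $C_0$.

b) The sum of $\alpha_j^2$ over the support of $P(\alpha)$ is at most $1/64$.

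c) If $\alpha$ does not match $w_N$, then $\|P(\alpha)\|^2\ge2^{-10}$.

d) If $\alpha$ matches no $w_i$ with $i>k$, then near $\alpha$ the map $P$ is determined by $w_1,\dots,w_{k+1}$.

**Proof:** Define $q$ by $q''(t)=2\sigma(t/\delta)$ and $q(0)=q'(0)=0$. Then $q$ vanishes on $(-\infty,\delta]$, and
$$(t-2\delta)_+^2\le q(t)\le t^2,\qquad q'(t)^2\le4q(t).$$
For $1\le i\le N$, put $a_i=\alpha_{w_i}$ and $m_i=\sum_{l\ge i}q(a_l)$. Also put $a_0=1$, $m_0=1+m_1$ and $\kappa=2^{-11}$. With $e_j$ the coordinate vectors, define
$$c_i=\sigma\Big(\frac{m_i}{\kappa}\Big)\Big[1-\sigma\Big(\frac{m_{i+1}}{4\kappa}\Big)\Big],\qquad P(\alpha)=\sum_{i=0}^{N-1}c_i\,\chi(a_i)\,e_{w_{i+1}}. \tag{5}$$

Let $i_0$ be the least $i\le N-1$ with $m_{i+1}\le8\kappa$. If there is none, $P$ vanishes near $\alpha$, and a) and b) are trivial. Otherwise $c_i$ vanishes near $\alpha$ for $i<i_0$, and
$$\Big(\sum_{l>i_0}a_l^2\Big)^{1/2}\le\sqrt{8\kappa}+2\delta\sqrt N=\frac18 .$$
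This proves b). It also shows that $\sum_{i\ge i_0}\chi(a_i)^2\le5$.

The gradient of $m_i$ has norm at most $2\sqrt{m_i}$, and its second derivative has norm at most 2. The derivatives of $\sigma$ vanish outside $[1,2]$. Hence the first two derivatives of every $c_i$ are bounded by an absolute constant.

Along a unit vector $h$, the first two derivatives of the $i$th coefficient in (5) are therefore at most $C(\chi(a_i)+|h_{w_i}|)$ in absolute value. The second term is absent for $i=0$. Summing squares over $i\ge i_0$ proves a).

For c), note that $m_N=0$. Let $i_1$ be the least $i$ with $m_{i+1}\le4\kappa$, and let $i_2$ be the greatest $i$ with $m_i\ge2\kappa$. Then $m_{i_1}>4\kappa$ and $i_1\le i_2<N$. For $i_1\le i\le i_2$ we have $c_i=1$, and
$$\sum_{i=i_1}^{i_2}a_i^2\ge m_{i_1}-m_{i_2+1}>2\kappa .$$
Since $\chi(a_i)\ge\min\{a_i,1\}$, c) follows.

Under the hypothesis of d), the quantities $q(a_i)$, $m_i$ and $c_i$ vanish near $\alpha$ for all $i>k$. This proves d). □

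**Proof of Theorem 2:** (i) *The problem.* Let $M=C_1K$ and $b=2^{10}/\sqrt M$. Choose the absolute constant $C_1\ge16$ so large that
$$4bC_0^2\le\frac1{32\sqrt K}. \tag{6}$$
Put $D=32\sqrt{KM}$, $\ell=\lceil4096N^2D^2\rceil$ and $d=N\ell$. Divide $\{1,\dots,d\}$ into $N$ groups of size $\ell$. Draw the $w_i$ independently, with $w_i$ uniform in the $i$th group, and let $P$ be the map of Lemma 3.

With $B,Y$ ranging over symmetric $d\times d$ matrices, define the compact convex sets
$$X=\{(B,\alpha)\mid\|Be_j\|\le\alpha_j\text{ for all }j,\ \|\alpha\|\le D\},\qquad \Omega=\{Y\mid0\preceq Y\preceq I,\ \operatorname{tr}Y\le M\}.$$
They do not depend on the labels. On these sets, $\|B\|\le D$ and $\|Y\|\le\sqrt M$.

Let $Z_+$ denote the positive semidefinite part of a symmetric matrix $Z$. Let $H(t)=4t^2$ for $t\le1/8$, and $H(t)=t-1/16$ otherwise. Define
$$\Phi(B,\alpha,Y)=H\big(\|(Y-B-\tfrac12I)_+\|\big)+b\,\langle P(\alpha),YP(\alpha)\rangle. \tag{7}$$
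Then $\nabla_B\Phi=-W$ and $\nabla_Y\Phi=W+bPP^T$, where
$$W=\frac{(Y-B-\frac12I)_+}{\max\{\frac18,\ \|(Y-B-\frac12I)_+\|\}} .$$
The matrix $W$ is the projection of $8(Y-B-\frac12I)_+$ on the unit ball, so it is 8-Lipschitz in $Y-B$. Together with Lemma 3a), this shows that $\nabla\Phi$ is Lipschitz on $X\times\Omega$ with an absolute constant.

We have $W\succeq0$, $\|W\|\le1$ and $\langle W,Y-B\rangle\ge0$. Using also $0\preceq Y\preceq I$, we obtain
$$\langle W,B\rangle\le\sqrt M,\qquad\|\nabla_\alpha\Phi\|\le2bC_0^2. \tag{8}$$

In parts (ii) and (iii), fix $(B,\alpha)\in X$ such that $\alpha$ does not match $w_N$.

(ii) *If $Y$ satisfies (4) with tolerance $1/(16\sqrt M)$, then $\|W\|\ge1/8$.* Suppose that $\|W\|<1/8$. Then $Y-B\preceq\frac58I$.

Put $u=P(\alpha)/\|P(\alpha)\|$. By Lemma 3b), $\|Bu\|\le\sum_j|u_j|\alpha_j\le1/8$. Hence $Z=I-Y\succeq0$ satisfies $\langle u,Zu\rangle\ge1/4$. Define
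$$E=\frac{Zuu^TZ}{\langle u,Zu\rangle},\qquad Y'=\Big(1-\frac1M\Big)Y+E .$$
By the Cauchy–Schwarz inequality, $0\preceq E\preceq Z$. As $E$ has rank one, $\operatorname{tr}E\le1$. Therefore $Y'\in\Omega$.

Moreover, $\langle u,Eu\rangle\ge1/4$ and $\langle W,E\rangle\ge0$. By Lemma 3c), $b\|P\|^2\ge1/\sqrt M$. Thus
$$\langle W+bPP^T,\ Y'-Y\rangle\ge-\frac{\|W\|}{\sqrt M}+\frac1{\sqrt M}\Big(\frac14-\frac1M\Big)>\frac1{16\sqrt M},$$
which is a contradiction.

(iii) *No $K$ such matrices balance.* Let $Y_1,\dots,Y_K$ satisfy the hypothesis of (ii), with corresponding matrices $W_k$. Let $\bar W=\sum_k\mu_kW_k$ be any convex combination. Positive semidefinite matrices have nonnegative inner products, so
$$\|\bar W\|^2\ge\sum_k\mu_k^2\|W_k\|^2\ge\frac1{64K}.$$
Take $B'=D\bar W/\|\bar W\|$ and $\alpha'_j=\|B'e_j\|$. Then $(B',\alpha')\in X$. By (6) and (8), the left side of (3) at this point is at most
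$$-D\|\bar W\|+\sqrt M+4bC_0^2D\le-\frac D{8\sqrt K}+\frac D{32\sqrt K}+\frac D{32\sqrt K}=-\frac D{16\sqrt K}. \tag{9}$$

(iv) *Normalization and counting.* Both sets have diameter at most $3D$. Also $|\Phi|\le3D$ and $\|\nabla_{(B,\alpha)}\Phi\|\le2$. Shrink both sets by the factor $6D$, and divide $\Phi$ by $24D$. Lemma 1 then applies, with $L=O(D)=O(K)$.

The two tolerances in (9) and (ii) become $1/(384\sqrt K)$ and $1/(384D\sqrt M)$. The first exceeds $20\varepsilon$. The second is at least $2\eta$ if $c$ is small enough. Hence the vector $\alpha$ of any desirable pair with $|S|\le K$ must match $w_N$.

A vector with $\|\alpha\|\le D$ has at most $1024ND^2$ coordinates which reach $\delta$. It therefore matches some label with probability at most $1/(4N)$. By Lemma 3d), Lemma 2 applies with $r=1$. An algorithm making fewer than $N$ evaluations thus succeeds with probability at most $1/4$, averaged over the labels. Finally, $n,p=O(d^2)=O(K^4N^6)$. □

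## 4. Exponential Cost with a Fixed Number of Constraints

**Theorem 3:** For each positive integer $K$, there are $\varepsilon_K,c_K>0$ such that the following holds for all sufficiently large $n$. Suppose the required output is an $(\varepsilon_K,\varepsilon_K)$-desirable pair with $|S|\le K$. Then no algorithm making fewer than $\exp(c_K\sqrt n)$ evaluations solves the problems in $\mathcal P(1)$ with both dimensions at most $n$.

We need a smooth form of the path construction of Hirsch, Papadimitriou and Vavasis [16]; a Euclidean version appears in [17]. For our purpose, the field must be a combination of a bounded number of gradients.

**Lemma 4:** There are absolute constants $c_1,c,C>0$ with the following property. For every large $d$, there is a random family of smooth functions $a_j,F_j$ on $\mathbb R^{d+1}$, $j=1,\dots,4$, such that $V=\sum_ja_j\nabla F_j$ satisfies:

a) $V(x)=x$ for $\|x\|\ge1/8$. Moreover $|a_j|\le1$, and on the unit ball the $a_j,F_j$ and their first three derivatives are bounded by $C$.

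b) Suppose a query at $x$ reveals the germs of these functions at $x$. An algorithm making at most $e^{cd}$ queries finds a point with $\|V\|<c_1$ with probability at most $1/4$.

**Proof:** Let $N=\lfloor e^{c'd}\rfloor$, with $c'$ small. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $G$ be the event that $|\langle u_i,u_j\rangle|\le1/20$ for all $i\ne j$. By Hoeffding's inequality, $G$ has probability at least $1/2$. Our distribution is conditional on $G$.

*The curve.* Let $e_0$ be a unit vector orthogonal to $\mathbb R^d$. Fix a smooth $\beta:\mathbb R\to[0,1]$ which vanishes outside $(-2,2)$, has $\beta'>0$ on $(-2,-1]$, and is at least $1/2$ on $[-\frac12,\frac12]$. Put
$$\Gamma(t)=2\chi(t/2)\,e_0+\sum_k\beta(t-k-3)\,u_k,\qquad-4\le t\le N .$$
For $t\le2$ we have $\Gamma(t)=te_0$. For $t>2$, the last nonzero coefficient has its argument in $(-2,-1]$. Its index and value determine $t$, and its derivative is positive. So the coefficients form an injective regular curve, which for $t\ge5$ is periodic up to a shift of indices.

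Any eight of the $u_k$ have a Gram matrix with eigenvalues in $[\frac12,\frac32]$. By compactness and periodicity, $\Gamma$ has uniformly bounded derivatives and
$$\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\}.$$

Consequently, for a small absolute constant $r\le1/90$, each point of the tube
$$\mathcal T=\{\Gamma(t)+z\mid-3<t<N-1,\ z\perp\Gamma'(t),\ \|z\|<9r\}$$
has unique coordinates $t,z$. Apply the implicit function theorem to the scalar equation $\langle x-\Gamma(t),\Gamma'(t)\rangle=0$. It shows that $t$ and $z$ have derivatives bounded independently of $d$. With $\rho=\|z\|$,
$$\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-\langle z,\Gamma''\rangle},\qquad\nabla(\rho^2/2)=z .$$

*The field.* Let $\vartheta=\sigma(t+3)\,\sigma(N-1-t)\,[1-\sigma(\rho/(2r))]$ on $\mathcal T$, and $\vartheta=0$ elsewhere. Let $a=1-2\sigma(2t)\sigma(\rho/r)$, and put
$$V(x)=(1-\vartheta)x+\vartheta(z-a\nabla t).$$
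Since $\nabla t=\cos t\,\nabla\sin t-\sin t\,\nabla\cos t$, this has the required form. The potentials are $\|x\|^2/2$, $\rho^2/2$, $\sin t$ and $\cos t$. The last three are multiplied by a cutoff in $t$ and $\rho$, supported in $\mathcal T$ and equal to 1 near the support of $\vartheta$.

We claim that $\|V\|$ is bounded below, except where $x\in\mathcal T$ and $t>N-3$. If $\vartheta=0$, then $V=x$ and $\|x\|\ge r$. Otherwise there are three cases.

(i) Let $t\le2$. Then $V=z+[(1-\vartheta)t-\vartheta a]e_0$, so $\|V\|\ge\rho$. If $\rho\le r$, then $a=1$, and either $\vartheta=1$ or $t<-1$. The bracket is then at most $-1$.

(ii) Let $2<t\le N-3$ and $\rho\le2r$. Then $V=z-a\nabla t$ is an orthogonal sum, and $a=1$ when $\rho\le r$. Thus $\|V\|\ge\min\{r,\|\nabla t\|\}$.

(iii) Let $2<t\le N-3$ and $\rho>2r$. Then $V-z=(1-\vartheta)\Gamma+\vartheta\nabla t$. Here $\langle\Gamma,e_0\rangle\ge2$ and $\langle\nabla t,e_0\rangle\ge0$. Hence
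$$\|V-z\|\ge\max\{2(1-\vartheta),\ c\vartheta-C(1-\vartheta)\}.$$
The right side is bounded below independently of $r$, so it suffices to take $r$ small.

*The queries.* Let $R$ be an absolute bound for the norm of all points within distance $9r$ of the curve. Say that $x$ matches $u_k$ if $\|x\|\le R$ and $\langle u_k,x\rangle\ge1/4$.

Suppose $x$ is within $9r$ of $\Gamma(t)$, with $t\ge4$, and let $k$ be an integer nearest to $t-3$. Then $\langle u_k,x\rangle\ge\frac12-\frac3{20}-\frac1{10}=\frac14$, so $x$ matches $u_k$. In particular, every exceptional point above matches a label with index greater than $N-7$.

If $x$ matches no label beyond the $k$th, then it is farther than $9r$ from $\Gamma([k+4,N])$. The germs at $x$ then depend only on $u_1,\dots,u_{k+2}$. Lemma 2 therefore applies with an advance of two labels per query. By Hoeffding's inequality, we may take $\pi=N\exp(-d/(32R^2))$. For $c'$ small and $c<c'$, this gives b).

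Finally, replace $V(x)$ by $V(8Rx)/(8R)$, and rescale the $a_j,F_j$ accordingly, to obtain a). □

Below, $C_K$ denotes constants depending only on $K$. Put $J=4K+4$ and $m=J(d+1)$. Let $\mathcal B$ be the set of symmetric $m\times m$ matrices with $\|B\|\le\sqrt K$.

**Lemma 5:** There is a smooth map $P:\mathcal B\to\mathbb R^m$, with $\|P\|\le\sqrt J$ and first two derivatives bounded by $C_K$, whose germ at $B$ is computed from $J$ queries to $V$. If $\|V\|\ge c_1$ at all these query points, then $\|(I-B)P(B)\|\ge1$.

**Proof:** Let $U=\sigma(2\|V\|/c_1)\,V/\|V\|$, with $U=0$ where $V=0$. This map is smooth, and its first two derivatives are bounded. We have $\|U\|\le1$, with equality where $\|V\|\ge c_1$. By Lemma 4a), $\langle U(b),b\rangle\ge-1/8$ for all $b$.

Let $\iota_j$ embed $\mathbb R^{d+1}$ as the $j$th block of $\mathbb R^m$. Starting from $P_0=0$, define
$$b_j=\iota_j^T(I-B)^2P_{j-1},\qquad v_j=\iota_jU(b_j),\qquad P_j=P_{j-1}+v_j ,$$
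and put $P=P_J$. The derivative bounds follow from the chain rule.

Under the stated hypothesis, the $v_j$ are orthonormal, so $\sum_j\|Bv_j\|^2\le K$. Hence
$$\|(I-B)P\|^2=\sum_j\big[\|(I-B)v_j\|^2+2\langle U(b_j),b_j\rangle\big]\ge\sum_j\Big[\frac12-\|Bv_j\|^2-\frac14\Big]\ge1 .\qquad\square$$

The next proof uses the gate of Bernasconi and Castiglioni [9], in the form described in [10]. It consists of many copies of a block, with equally spaced quadratic coefficients and a thresholded output. Their block involves a difference $x-y$, which the minimizer can annihilate for one $y$. We replace it by $(I-B)y$, which the minimizer can annihilate for $K$ vectors at once.

**Proof of Theorem 3:** Put
$$\Lambda=1+\sqrt K,\qquad c_2=\frac1{2(\sqrt J+4\Lambda)},\qquad\delta=\frac{c_2^2}{4\Lambda^2}.$$
The parameters $Q,A,T$ will be chosen below. Let $g=(j,l)$ range over $\{1,\dots,4\}\times\{1,\dots,Q\}$, and let $i$ range over $\{-T,\dots,T\}$.

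The minimizer chooses $\xi$ in the unit ball of $\mathbb R^{d+1}$ and matrices $B_{gi}\in\mathcal B$. The maximizer chooses vectors $y_{gi}$ in the unit ball of $\mathbb R^m$. Define
$$\lambda_{gi}=(I-B_{gi})y_{gi},\qquad\zeta_g=\sum_i\|\lambda_{gi}\|^2,\qquad H_g=\sum_i\langle P(B_{gi}),\lambda_{gi}\rangle,$$
$$s_g=\sigma\Big(\frac Q2\big(1+a_j(\xi)\big)-l+2\Big),\qquad o_g=\sigma\Big(\frac{\zeta_g}{2\Lambda^2}\Big),\qquad\tilde a_j=-1+\frac2Q\sum_lo_{(j,l)},$$
$$\Phi=A\sum_j\tilde a_jF_j(\xi)+\sum_g\Big[s_gH_g+\delta\sum_ii\,\|\lambda_{gi}\|^2\Big]. \tag{10}$$

Note that $\|\lambda_{gi}\|\le\Lambda$. The gradient of $\Phi$ in a block $(B_{gi},y_{gi})$ equals that of
$$s_g\langle P(B),\lambda\rangle+\kappa\|\lambda\|^2,$$
with $\kappa$ held fixed at the value
$$\kappa_{gi}=\delta i+\Delta_g,\qquad\Delta_g=\frac{AF_j(\xi)}{Q\Lambda^2}\,\sigma'\Big(\frac{\zeta_g}{2\Lambda^2}\Big).$$
Here $|\Delta_g|\le C_2A$, with $C_2$ absolute. Set
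$$T=\lceil(C_2A+1)/\delta\rceil,\qquad\eta=\frac{\delta}{4Q(2T+1)} .$$

Consider an $(\eta,\eta)$-equilibrium of order $K$. Write $\mathbb E$ for the weighted mean over its $K$ indices. Suppose that $\|V\|\ge c_1$ at $\xi$ and at all the points queried in computing the $P(B_{gi})$. We shall derive a contradiction. Since both domains are products, (3) and (4) may be applied to one block at a time.

(i) *If $s_g=1$, then $o_g=1$ at each of the $K$ indices.* Fix one of them. At least $1/\delta$ values of $i$ have $|\kappa_{gi}|\le1$. For such a block, the gradient in $y$ is $(I-B)(P+2\kappa\lambda)$. By (4) and Lemma 5,
$$\eta\ge\|(I-B)(P+2\kappa\lambda)\|-\langle P+2\kappa\lambda,\lambda\rangle\ge1-(\sqrt J+4\Lambda)\|\lambda\| .$$
Thus $\|\lambda\|\ge c_2$. It follows that $\zeta_g\ge4\Lambda^2$, and $o_g=1$.

(ii) *A bound valid in every block.* Moving $y$ towards 0 changes $\lambda$ at the rate $-\lambda$. Hence (4) gives, at each index,
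$$2\max\{-\kappa,0\}\|\lambda\|^2\le\eta+C_Ks_g\|\lambda\| .$$
Let $B'\in\mathcal B$ be the orthogonal projection on the span of the $K$ vectors $y$ belonging to this block. Moving $B$ towards $B'$ also changes $\lambda$ at the rate $-\lambda$, and does so at all $K$ indices simultaneously. Hence (3) gives
$$2\,\mathbb E[\kappa\|\lambda\|^2]\le\eta+C_Ks_g\mathbb E\|\lambda\| .$$
Since $|\kappa|=\kappa+2\max\{-\kappa,0\}$, we obtain
$$\mathbb E\big[|\kappa_{gi}|\,\|\lambda_{gi}\|^2\big]\le2\eta+C_Ks_g\,\mathbb E\|\lambda_{gi}\| . \tag{11}$$

(iii) *If $s_g=0$, then $\mathbb E\,o_g\le1/Q$.* At each index, at most one $i$ has $|\kappa_{gi}|<\delta/2$. Therefore
$$\zeta_g\le\Lambda^2+\frac2\delta\sum_i|\kappa_{gi}|\,\|\lambda_{gi}\|^2 .$$
By (11) and Markov's inequality, the indices with $\zeta_g>2\Lambda^2$ have total weight at most $4(2T+1)\eta/\delta=1/Q$. At the other indices, $o_g=0$.

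(iv) *For every $g$, $\mathbb E|H_g|\le C_K\log T$.* Let $\Sigma=\mathbb E\sum_i\|\lambda_{gi}\|$. At each index the $\kappa_{gi}$ are equally spaced, so $\sum_i(1+|\kappa_{gi}|)^{-1}\le C_K\log T$. By the Cauchy–Schwarz inequality and (11),
$$\Sigma^2\le C_K\log T\cdot\mathbb E\sum_i(1+|\kappa_{gi}|)\|\lambda_{gi}\|^2\le C_K(\Sigma+1)\log T .$$
Thus $\Sigma\le C_K\log T$, and the assertion follows from $\|P\|\le\sqrt J$.

(v) *The contradiction.* Put $\nu=Q(1+a_j(\xi))/2$. Then $s_{(j,l)}=1$ for $l\le\nu$, and $s_{(j,l)}=0$ for $l\ge\nu+1$. By (i) and (iii), $|\mathbb E\tilde a_j-a_j(\xi)|\le4/Q$.

Differentiating (10) in $\xi$ and using (iv), we find
$$\big\|A^{-1}\mathbb E\nabla_\xi\Phi-V(\xi)\big\|\le\frac CQ+\frac{C_KQ^2\log T}A .$$
Choose first $Q$ and then $A>4/c_1$ so large that the right side is at most $c_1/8$. This is possible because $T$ grows linearly in $A$. Both choices are independent of $d$.

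By Lemma 4a),
$$\max_{\|\xi'\|\le1}\langle V(\xi),\xi-\xi'\rangle=\langle V(\xi),\xi\rangle+\|V(\xi)\|\ge c_1/2 .$$
Hence some $\xi'$ satisfies $\langle\mathbb E\nabla_\xi\Phi,\xi'-\xi\rangle\le-Ac_1/4<-\eta$. This contradicts (3).

Thus any $(\eta,\eta)$-equilibrium of order $K$ yields, after at most $C_K$ queries, a point with $\|V\|<c_1$. Each evaluation of $\Phi$ and its gradient also takes at most $C_K$ queries.

The diameters of the domains, and the bounds on $\Phi$ and its first two derivatives, depend only on $K$. A rescaling depending only on $K$ therefore puts us in the setting of Lemma 1 with $L=1$, and determines $\varepsilon_K$. Both dimensions are at most $C_Kd^2$. The theorem now follows from Lemma 4b). □

## Conclusion

When the inner problem can only be solved locally, a limit on the size of the relaxations has a price in evaluations. For the normalized smooth problems considered here, order $\varepsilon^{-2}$ constraints are necessary and sufficient for a cost independent of dimension, if all smoothness constants and inner tolerances are to be covered. Any fixed limit leads to a cost at least exponential in $\sqrt n$ at some fixed accuracy.

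Two questions remain open. First, we have not shown that the cost is exponential throughout the range $K\le c\varepsilon^{-2}$. Second, we have not determined the exponent under the additional restriction $L=1$, $\eta=\varepsilon$. Dividing the normalized function in the proof of Theorem 2 by a further factor $CK$ shows that the required number of constraints then lies between $c\varepsilon^{-2/5}$ and $18\varepsilon^{-2}$.
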